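# The Critical Strength of a Disorder-Adaptive Field for Exponentially Slow Mixing in the SK Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how strong an external field chosen after the disorder must be to make Glauber dynamics for the Gaussian Sherrington–Kirkpatrick model exponentially slow. For every fixed $\beta\in[3/4,1)$ the answer is $(1-\beta)^{11/6}$. With probability tending to one, some field with all coordinates bounded by $C(1-\beta)^{11/6}$ gives mixing time $\exp(\Omega(n))$, whereas every field of root-mean-square size at most $c(1-\beta)^{11/6}$ gives mixing time $\exp(o(n))$. At a small fixed positive strength $\theta\ge C(1-\beta)^{11/6}$, with $\beta=1$ allowed, the worst mixing time is $\exp(\Theta(\theta^{18/11}n))$, and a field with coordinates $\pm\theta$ attains this order.

The slow field comes from a Lanczos-type exploration started at the third Hermite polynomial of an approximate top eigenvector. For the converse, we bound the mixing time by the depth of the TAP landscape, simultaneously over fields, and control the TAP Hessian at all approximate critical points.

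## 1 Model and main theorem

Let $W$ be an $n\times n$ GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it. Consider

$$\mu_{W,h}(\sigma)\propto\exp\Big\{\frac\beta2\sigma^\top W\sigma+h^\top\sigma\Big\},\qquad \sigma\in\{\pm1\}^n .$$

Write $t_{\rm mix}(h)$ for the worst-start $1/4$-mixing time of the discrete-time heat-bath chain, which updates one uniformly chosen spin per step. Inner products and norms of vectors are **normalized** throughout:

$$\langle x,y\rangle=n^{-1}x^\top y,\qquad \|x\|^2=\langle x,x\rangle .$$

Put $\tau=1-\beta$. We abbreviate "with probability tending to one as $n\to\infty$" to "whp".

**Theorem 1.1 (Critical strength of an adaptive field).** *There are absolute constants $c,C,\theta_0>0$ such that the following hold for every fixed $\beta\in[3/4,1]$.*

*(a) If $\beta<1$, then whp there is a field with*
$$\max_i|h_i|\le C\tau^{11/6},\qquad t_{\rm mix}(h)\ge e^{c\tau^3n}.$$

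*(b) If $\beta<1$, then*
$$\sup_{\|h\|\le c\tau^{11/6}}\ \frac1n\log t_{\rm mix}(h)\xrightarrow{\ \mathbb P\ }0 .$$

*(c) If $\theta>0$ is fixed and $C\tau^{11/6}\le\theta\le\theta_0$, then whp*
$$e^{c\theta^{18/11}n}\le\max_{h\in\{\pm\theta\}^n}t_{\rm mix}(h)\le\sup_{\|h\|\le\theta}t_{\rm mix}(h)\le e^{C\theta^{18/11}n}.$$

**Overview.** Let $s\ge\tau$ be small. Along the top of the spectrum, the free energy of magnetizations of squared norm $O(s)$ is flat up to $O(s^3)$. A field of size $s^{11/6}$ can give the magnetization a non-Gaussian component of size $s^{3/2}$. The quartic term of the entropy converts this component into a cubic potential for the overlap with a top mode, and the potential has a barrier of order $s^3$. Conversely, a much weaker field cannot create enough non-Gaussianity to destabilize a critical point. We then show that the dynamics has no exponential bottleneck unless the TAP landscape has a barrier.

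**Remark 1.2 (Earlier work).** Our starting point is [1]. It proves exponential slow mixing at $\beta=19/20$ using a field with coordinates of size $n^2$, and it leaves bounded fields open. Part (a) contains that theorem and shows that arbitrarily small fields suffice near $\beta=1$. Parts (b) and (c) show that both exponents are optimal.

Rapid mixing simultaneously over all fields was proved for $\beta<1/4$ in [12], up to $\beta\approx0.295$ in [2], and for $\beta<1/2$ in [19]. At zero field, [4] reaches $1/2+\varepsilon$. The preprints [16] report polynomial zero-field mixing for all $\beta\le1$, and [9] analyzes simulated annealing for $\beta<1$. Non-concavity of the TAP functional was studied in [13]. None of these results is used below. Borrowed techniques are credited where they appear.

The proof has four parts:

- (i) estimates on the TAP functional that are uniform over magnetizations (Sections 2–4);
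- (ii) the construction of the slow fields (Section 5);
- (iii) a bound on the mixing time by the TAP depth (Section 6);
- (iv) a bound on that depth in a weak field (Sections 7–8).

## 2 The TAP functional and Gaussian estimates

Functions act on vectors coordinatewise, $\operatorname{Av}$ averages coordinates, and $(x\otimes y)u=\langle y,u\rangle x$. Gradients refer to $\langle\cdot,\cdot\rangle$. For $m$ in the cube $[-1,1]^n$, put

$$q(m)=\|m\|^2,\qquad \omega(m)=\beta^2(1-q(m)),\qquad S(m)=\log2-\operatorname{Av}I(m),$$

where $I(x)=\frac12[(1+x)\log(1+x)+(1-x)\log(1-x)]$. The TAP functional [18] is

$$F(m)=\frac\beta2\langle m,Wm\rangle+S(m)+\frac{\beta^2}4(1-q(m))^2,\qquad F_h=F+\langle h,\cdot\rangle .$$

With $\Lambda(m)=\operatorname{diag}(1-m_i^2)$ and $M(m)=\Lambda(m)^{-1}+\omega(m)-\beta W$, we have

$$-\nabla F=\operatorname{artanh}m+\omega m-\beta Wm,\qquad -\nabla^2F=M-2\beta^2\,m\otimes m. \tag{1}$$

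We work on the event $\|W\|_{\rm op}\le2+o(1)$. There $F$ has a modulus of continuity independent of $n$, and the positive part $K=(2-W)_+$ equals $2-W+o(1)$.

We repeatedly use the following device, which goes back to Subag [17] and Chen–Panchenko–Subag [8]. If $\Psi(W)$ is $O(\rho)$-Lipschitz in Frobenius norm, then

$$\mathbb P(|\Psi-\operatorname{med}\Psi|>\varepsilon)\le2e^{-c\varepsilon^2n/\rho^2}. \tag{2}$$

For small $\rho$, this survives a union bound over $(C/\rho)^{2n}$ choices of $\Psi$.

**Lemma 2.1 (Gaussian comparison).** *Let $X=(x_1,\dots,x_k)$ range over a deterministic bounded set of tuples, with $k$ fixed, and let $f$ be deterministic and bounded. Let $Q$ be the Gram matrix of $X$, and put $z_j=\sum_l(Q^{1/2})_{jl}g_l$, where the $g_l$ are independent standard Gaussian vectors. Then*

$$\sup_X\Big[\sum_j\langle x_j,Wx_j\rangle+f(X)\Big]\le\sup_X\Big[2\sum_j\langle x_j,z_j\rangle+f(X)\Big]+o_{\mathbb P}(1).$$

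*Proof.* For two tuples put $R=(\langle x_i,x'_j\rangle)_{ij}$. The increment variance of the right process exceeds that of the left by

$$\tfrac2n\big(\|Q-Q'\|_F^2+2\|R-Q^{1/2}Q'^{1/2}\|_F^2\big)\ge0 .$$

Apply the Sudakov–Fernique inequality and Gaussian concentration. $\square$

**Lemma 2.2 (Few unstable directions).** *For $\varepsilon>0$ there are $\rho,C>0$ such that, whp, every $m$ in the cube admits an orthogonal projection $\Pi$ of rank at most $C$ with*

$$M(x)+C\Pi\succeq\big(1-\sqrt{\omega(m)}\big)^2-\varepsilon\qquad\text{for all }x\in(-1,1)^n,\ \|x-m\|\le\rho .$$

*Proof.* Replace $\Lambda$ by $\Lambda_\rho=\max(\Lambda,\rho)$ to obtain a bounded matrix $M_\rho\preceq M$. For unit $v$ and $\alpha=\beta^2\langle g,\Lambda_\rho g\rangle$,

$$2\beta\langle g,v\rangle-\langle v,\Lambda_\rho^{-1}v\rangle=\alpha-\|\Lambda_\rho^{-1/2}(v-\beta\Lambda_\rho g)\|^2\le\alpha-(1-\sqrt\alpha)_+^2 .$$

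For deterministic $m$, we have $\alpha=\omega(m)+O(\rho)+o_{\mathbb P}(1)$ uniformly in $\|x-m\|\le2\rho$. By Lemma 2.1, whp all such $x$ satisfy

$$M_\rho(x)\succeq\big(1-\sqrt{\omega(m)}\big)^2-C\sqrt\rho . \tag{3}$$

This holds for any $\beta\in[0,1]$.

Let $k=\lceil\rho^{-2}\rceil$. Let $\Psi_m$ be the infimum of $k^{-1}\sum_j\langle v_j,M_\rho(x_j)v_j\rangle$ over orthonormal $v_1,\dots,v_k$ and points $x_j$ within $2\rho$ of $m$. It is $\rho$-Lipschitz in $W$. Apply (2) and (3) on a $\rho$-net, with $\rho$ small.

We find that no $m$ has $k$ orthonormal directions on each of which some $M_\rho(x)$, $\|x-m\|\le\rho$, is below $(1-\sqrt{\omega(m)})^2-\varepsilon/2$. Let $\Pi$ project onto a maximal orthonormal family of such directions. Since $M_\rho$ is bounded, a large $C$ absorbs the cross terms. $\square$

For a tuple $X$, let $\mathsf d(X)$ be the $W_2$ distance between the empirical law of its $n$ rows and the centered Gaussian law with covariance $Q$. The next lemma is related to the Wasserstein bounds for projection pursuit in [15].

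**Lemma 2.3 (Vectors near the spectral edge are nearly Gaussian).** *Fix $k,R$ and $\lambda,\eta\in(0,1)$. Whp the following hold for all tuples of vectors of norm at most $R$.*

*(i) $\mathsf d(x_1,\dots,x_k)^2\le\sum_j\langle x_j,Kx_j\rangle+o(1)$.*

*(ii) Suppose $\|(K+\lambda)a\|\le\lambda^{1/4}$. Suppose also that $b,v$ lie in the spectral subspace $\{K\le\eta\}$ and that $\langle b,Kb\rangle,\langle v,Kv\rangle\le\eta^{-1/2}$. Then $\mathsf d(a,b,v)\le C$, with $C$ absolute.*

*Proof.* (i) In Lemma 2.1, the empirical law of $(z_j)$ is uniformly $o(1)$-close to $N(0,Q)$. Hence $\sum_j\|x_j-z_j\|^2\ge\mathsf d(X)^2-o(1)$. Take $f=\mathsf d^2-2\sum_j\|x_j\|^2$.

(ii) Condition on the eigenvalues. The set of triples is $O\mathcal C$, with $O$ Haar orthogonal and $\mathcal C$ deterministic.

An ellipsoid with semiaxes $\alpha_i$ has logarithmic $r$-covering number at most $C\sum_{j\ge0}\#\{i:\alpha_i\ge2^{j-1}r\}$. Also, $K$ has at most $(Ct^{3/2}+o(1))n$ eigenvalues below $t$. Up to $o(1)$, the covering entropy per site is therefore bounded as follows.

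- For $a$, it is at most $C(\lambda^{1/4}/r)^{3/2}$, and it vanishes for $r>\lambda^{-3/4}$.
- For $b$ and $v$, put $r_*=\eta^{-3/4}$. It is at most $C\eta^{3/2}\log(er_*/r)$ for $r\le r_*$, and at most $C\eta^{3/2}(r_*/r)^3$ for $r\ge r_*$.

Thus $\mathcal C$ has nets of radii $r_l=2^{1-l}R$ and sizes $e^{nH_l}$, beginning with $\{0\}$, such that $\sum_{l\le l_*}r_l\sqrt{H_l}\le C$. Here $l_*$ is fixed with $r_{l_*}\le1$.

Approximate $X\in\mathcal C$ successively in these nets. Apply Gram–Schmidt to the three increments at each level, completing arbitrarily in case of dependence. This gives orthonormal $e_1,\dots,e_{3l_*}$. The first $3l$ of them have at most $\exp(n\sum_{i\le l}H_i)$ possible values.

For a fixed sequence, we construct vectors $z_j$ inductively so that the empirical law of $(z_1,\dots,z_j)$ is within $\varepsilon_{j,n}$ of the standard Gaussian. By the law of large numbers, the tolerances $\varepsilon_{j,n}\to0$ can be chosen so that, given the past, $Oe_j$ is an admissible choice of $z_j$ with probability at least $1/2$. Take for $z_j$ the admissible vector nearest to $Oe_j$.

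Conditionally on the past, $Oe_j$ is uniform on a sphere of bounded codimension. Spherical concentration gives $\mathbb P(\|Oe_j-z_j\|>t)\le2e^{-cnt^2}$. A union bound yields, for all chains,

$$\|Oe_j-z_j\|\le C\Big(\sum_{i\le l}H_i\Big)^{1/2}+o(1)\qquad(j\le3l).$$

Replace each $Oe_j$ by $z_j$ in the finest approximation of $OX$. The resulting tuple is asymptotically Gaussian, with asymptotically unchanged Gram matrix. The displacement is at most

$$C\sum_lr_l\sum_{i\le l}(l-i+1)\sqrt{H_i}+o(1)\le C.\qquad\square$$

## 3 Free energy of diffuse states

By a diagonal argument, we may fix a sequence of matrices $W=W_n$, from events of probability tending to one, along which each of our countably many uniform estimates eventually holds. Other objects are then arbitrary sequences or subsequences, and $o_{\mathbb P}$ refers to auxiliary randomness. A statement proved for all such sequences is uniform. In particular, it applies to random objects that satisfy its hypotheses in probability.

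For a random point $X$ of the cube, or its law, define

$$\operatorname{Sp}(X,m)=\sup_{\|u\|=1}\mathbb E\langle u,X-m\rangle^2 .$$

Call $X$ *diffuse about $m$* if this tends to zero. Diffuseness survives conditional expectation and conditioning on an event of probability bounded below. It also survives *patching*, which means using one diffuse variable on an event and another on its complement.

For a law $\nu$ on $\{\pm1\}^n$ with Shannon entropy $H(\nu)$, and a set $A\subseteq\{\pm1\}^n$, put

$$\mathcal G_h(\nu)=\mathbb E_\nu\Big[\frac\beta2\langle\sigma,W\sigma\rangle+\langle h,\sigma\rangle\Big]+\frac{H(\nu)}n,\qquad w_h(A)=\max_{\nu(A)=1}\mathcal G_h(\nu),$$

and $\mathcal G=\mathcal G_0$. Thus $e^{nw_h(A)}$ is the partition function restricted to $A$. The next result is a high-temperature form of the generalized TAP principle of [8].

**Proposition 3.1 (Uniform TAP formula).** *Let $\beta\le1$. If $\nu$ is diffuse about $m$, then $\mathcal G(\nu)\le F(m)+o(1)$. For every $m$ there is a law $\nu^m$, diffuse about $m$, with $\mathcal G(\nu^m)=F(m)+o(1)$.*

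*Proof.* Both sides are uniformly Lipschitz in $\beta$, so assume $\beta<1$. Let $1/\rho$ be an integer, and let $m$ have coordinates in $\{-1+\rho,-1+2\rho,\dots,1-\rho\}$. With $x=\sigma-m$, set

$$\Psi_m=\sup_{\operatorname{Sp}(\nu,m)\le4\rho^2}\Big[\frac\beta2\mathbb E_\nu\langle x,Wx\rangle+\frac{H(\nu)}n\Big].$$

The matrix $\mathbb E_\nu\,x\otimes x$ has trace at most $4$ and operator norm at most $4\rho^2$. So $\Psi_m$ is $O(\rho)$-Lipschitz in $W$. We claim that for each deterministic $m$,

$$\Psi_m=S(m)+\frac{\beta^2}4(1-q)^2+O(\rho\log(1/\rho))+o_{\mathbb P}(1). \tag{4}$$

Applying (2) on the grid and letting $\rho\downarrow0$ then proves both assertions.

Let $\pi$ be the product law with mean $m$. For every $x$, the variable $\exp\{n(\frac\beta2\langle x,Wx\rangle-\frac{\beta^2}4\|x\|^4)\}$ has expectation one. Markov's inequality and the Gibbs variational principle give, whp for all $\nu$,

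$$\frac\beta2\mathbb E_\nu\langle x,Wx\rangle-\frac1n\operatorname{KL}(\nu\|\pi)\le\frac{\beta^2}4\mathbb E_\nu\|x\|^4+o(1).$$

Moreover, $\|x\|^2=1-q-2\langle m,x\rangle$ and

$$H(\nu)/n=S(m)-\operatorname{KL}(\nu\|\pi)/n-\langle\operatorname{artanh}m,\mathbb E_\nu x\rangle .$$

This proves the upper bound in (4).

For the lower bound, let $\Sigma$ consist of the $\sigma$ for which $x$ sums to at most $2$ in absolute value on each level set of $m$. Put $Z=\sum_{\sigma\in\Sigma}e^{n\beta\langle x,Wx\rangle/2}$. Then

$$n^{-1}\log\mathbb EZ=S(m)+\beta^2(1-q)^2/4+o(1).$$

By Pinsker's inequality, two signs with covariance $r$ have mutual information at least $r^2/2$. The method of types and Jensen's inequality show that at most $|\Sigma|^2e^{-nr^2/2+o(n)}$ pairs have $\langle x,x'\rangle=r$. These pairs contribute at most $(\mathbb EZ)^2e^{-n(1-\beta^2)r^2/2+o(n)}$ to $\mathbb EZ^2$.

Paley–Zygmund and Gaussian concentration now give $\log Z=\log\mathbb EZ+o_{\mathbb P}(n)$. By Markov's inequality, the Gibbs law $\nu$ associated with $Z$ satisfies $\mathbb E_{\nu\otimes\nu}\langle x,x'\rangle^2\to0$. This quantity dominates $\operatorname{Sp}(\nu,m)^2$, so $\nu$ is admissible, and (4) follows. $\square$

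Call $\nu$ *optimal about $m$* if it is diffuse about $m$ and $\mathcal G(\nu)=F(m)+o(1)$. Split $\nu$ across $A$ and $A^c$, at an entropy cost of at most $\log2$, and apply the upper bound to the pieces of nonvanishing mass. This gives

$$\nu\text{ optimal about }m,\ \ \nu(A)\ge c\quad\Longrightarrow\quad\nu(\cdot\mid A)\text{ optimal about }m,\ \ w_h(A)\ge F_h(m)-o(1). \tag{5}$$

Here and below $\|h\|$ is bounded.

We use stochastic localization [10, 11]. Given $\nu$ and a standard Brownian motion $B$, let

$$\nu_t(\sigma)\propto e^{Y_t^\top\sigma}\nu(\sigma),\qquad m_t=\mathbb E_{\nu_t}\sigma,\qquad Y_t=\int_0^tm_u\,du+B_t .$$

The process $Y$ has the law of $t\sigma+B'_t$, with $\sigma\sim\nu$ and $B'$ an independent Brownian motion, and $\nu_t$ is the posterior law. Also $dm_t=\operatorname{Cov}(\nu_t)\,dB_t$. The Itô isometry and the capacity bound for a Gaussian channel give

$$\int_0^\infty\mathbb E\operatorname{Sp}(\nu_t,m_t)^2dt\le\frac1n,\qquad \mathbb E\,\mathcal G_h(\nu_t)\ge\mathcal G_h(\nu)-\frac t2. \tag{6}$$

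**Lemma 3.2 (Extraction).** *Every nonempty $A$ supports a law that is diffuse about its own mean and has $\mathcal G_h\ge w_h(A)-o(1)$.*

*Proof.* Localize the Gibbs measure conditioned on $A$. By (6), some $t\le n^{-1/2}$ has $\mathbb E\operatorname{Sp}(\nu_t,m_t)^2\le n^{-1/2}$. The nonnegative variable $w_h(A)-\mathcal G_h(\nu_t)$ has mean at most $t/2$. Choose a realization for which both are small. $\square$

**Lemma 3.3 (A TAP barrier across a slab).** *Fix $\varepsilon,b>0$ and let $\|u\|\le2$. Suppose that $\langle u,m^-\rangle\le x-\varepsilon$, that $\langle u,m^+\rangle\ge x+\varepsilon$, and that*

$$\sup_{|\langle u,m\rangle-x|\le\varepsilon}F_h(m)\le\min_\pm F_h(m^\pm)-b .$$

*Then $t_{\rm mix}(h)\ge e^{(b-o(1))n}$.*

*Proof.* The slab is convex. By Lemma 3.2 and Proposition 3.1, the set of configurations in it has $w_h$ at most the displayed supremum plus $o(1)$. By (5), the set $A=\{\langle u,\sigma\rangle<x\}$ and its complement both have $w_h\ge\min_\pm F_h(m^\pm)-o(1)$.

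One flip changes $\langle u,\sigma\rangle$ by at most $4/\sqrt n$. So the stationary flow between $A$ and $A^c$ is at most the Gibbs mass of the slab. Apply the bound $t_{\rm mix}\ge1/(4\Phi_*)$, where $\Phi_*$ is the conductance [14]. $\square$

## 4 Approximate solutions of the TAP equations

This section adapts the annealed count of Bray and Moore [6] to approximate solutions. For the determinant in that count, see [3]. Constants are uniform in $\beta\in[3/4,1]$ unless stated otherwise.

**Lemma 4.1 (Approximate inverse of the Jacobian).** *Fix $\varepsilon>0$. Whp, each $x\in(-1,1)^n$ with $\omega(x)\le1-\varepsilon$ admits a matrix $A$ such that $\|A\|_{\rm op}\le C_\varepsilon$, the matrix $M\Lambda A-\mathrm{Id}$ has rank and norm at most $C_\varepsilon$, and*

$$n^{-1}\log|\det A|\ge-\omega^2/(2\beta^2)-o(1).$$

*Proof.* Lemma 2.2 gives $\tilde M=M+C\Pi\succeq c$. Since $\tilde M-\Lambda^{-1}$ is bounded, also $c'\Lambda^{-1}\preceq\tilde M\preceq C'\Lambda^{-1}$. The matrix

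$$A=\Lambda^{-1}\tilde M^{-1}=\mathrm{Id}-(\tilde M-\Lambda^{-1})\tilde M^{-1}$$

has the first two properties.

For $0\le t\le\beta$, put $M_t=\Lambda^{-1}+t^2(1-q)-tW$ and $N_t=\Lambda^{1/2}M_t\Lambda^{1/2}$. For deterministic $x$ and $t$, (3) shows that whp the spectrum of $N_t$ lies in $[c',C']$, after adjusting these constants. Let $L$ be smooth, compactly supported, and equal to $\log$ near this interval. Write $\operatorname{tr}=n^{-1}\operatorname{Tr}$. By interlacing,

$$-n^{-1}\log|\det A|=\operatorname{tr}L(N_\beta)+o(1).$$

For deterministic $x$, Gaussian integration by parts gives

$$\frac d{dt}\mathbb E\operatorname{tr}L(N_t)=\mathbb E\big[2t(1-q)\operatorname{tr}M_t^{-1}-t(\operatorname{tr}M_t^{-1})^2\big]+o(1)\le t(1-q)^2+o(1).$$

The middle expectation is restricted to the spectral event. Its complement contributes $o(1)$, because $L'$ and $L''$ are bounded. Integration yields $\mathbb E\operatorname{tr}L(N_\beta)\le\omega^2/(2\beta^2)+o(1)$.

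Finally, $\operatorname{tr}L(N_\beta)$ is $O(n^{-1/2})$-Lipschitz in $W$, so it concentrates at speed $n^2$. A sup-norm net makes the bound uniform in $x$. $\square$

Given $m$ in the cube and $f\in\mathbb R^n$, define the following functions of $y\in\mathbb R^n$:

$$x=\tanh y,\quad \Delta=x-m,\quad d=\|\Delta\|^2,\quad \omega=\omega(x),\quad \zeta=y+\omega x-f,$$

$$\Phi(y)=\zeta-\beta W\Delta,\qquad b=\frac{\langle\Delta,\zeta\rangle}{2d}-\omega .$$

**Lemma 4.2 (Annealed exclusion).** *For $\varepsilon,R>0$ there is $\theta>0$ with the following property. For deterministic $m$ and $\|f\|\le R$, with probability tending to one uniformly in $(m,f)$, every $y$ with $d\ge\varepsilon$ and $b\ge\varepsilon$ has $\|\Phi(y)\|>\theta$.*

*Proof.* Take $\theta=r^2$ with $r$ small. Constants may depend on $\varepsilon$ and $R$. Suppose $y_0$ violates the conclusion. Then $\|y_0\|\le C$, and the bound on $\|W\|_{\rm op}$ gives $b+\omega\le1+r$. In particular, Lemma 4.1 applies at $\tanh y_0$. Define the deterministic set

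$$\Omega=\{y:\ \|y\|\le C,\ \ d\ge\varepsilon/2,\ \ b\ge\varepsilon/2,\ \ b+\omega\le1+Cr\}.$$

On $\Omega$ we have $\omega\ge c$, and therefore $b\le1-c/2$.

The derivative $D\Phi(y_0)$ equals $M\Lambda$ plus a bounded matrix of rank one. For standard Gaussian $g$, the coordinates of $Ag$ have bounded fourth moments. By Taylor's theorem, with probability at least $1/2$,

$$y_0+rAg\in\Omega,\qquad\|g\|\le2,\qquad\|\Phi(y_0+rAg)-rg\|\le Cr^2 .$$

Let $\varphi_r$ be the $N(0,r^2\mathrm{Id})$ density. Changing variables gives

$$\mathcal N:=\int_\Omega\varphi_r(\Phi(y))\,e^{n\omega^2/(2\beta^2)}\,dy\ge e^{-Crn}. \tag{7}$$

On the other hand, $\mathbb E\varphi_r(\Phi(y))$ is the density at $\zeta$ of a centered Gaussian with covariance $(\beta^2d+r^2)\mathrm{Id}+\beta^2\Delta\otimes\Delta$. Put $\zeta'=\zeta-(b+\omega)\Delta=y+\omega m-f-b\Delta$. Since $\langle\Delta,\zeta\rangle=2d(b+\omega)$, the expected integrand in (7) equals

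$$(2\pi\beta^2d)^{-n/2}\exp\Big\{n\Big[-\frac{\|\zeta'\|^2}{2\beta^2d}-\frac{b^2/2+b\omega}{\beta^2}+O(r)\Big]\Big\}.$$

Divide $\Omega$ into cells of width $r$ in $(d,b,\omega)$, and freeze these three parameters in each cell. Then $y\mapsto\zeta'$ is a coordinatewise diffeomorphism. By concavity of the logarithm, its Jacobian satisfies

$$\prod_i\big(1-b(1-x_i^2)\big)\ge\exp\{n[\omega\beta^{-2}\log(1-b)-Cr]\}.$$

Each cell therefore contributes to $\mathbb E\mathcal N$ with exponent at most

$$\beta^{-2}\big[\omega(-\log(1-b)-b)-b^2/2\big]+Cr\le-b^3/6+Cr .$$

Here we used $\omega\le1-b+Cr$ and $(1-b)(-\log(1-b)-b)\le b^2/2-b^3/6$. For small $r$, Markov's inequality excludes (7). $\square$

**Proposition 4.3 (Location of approximate solutions).** *Fix $\varepsilon,R>0$.*

*(i) There is $\theta>0$, independent of $\beta$, such that whp $\|\nabla F(x)\|>\theta$ whenever $q(x)\ge\varepsilon$.*

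*(ii) For $\beta<1$ there is $\theta=\theta(\beta,\varepsilon,R)>0$ such that, whenever $X$ is diffuse about $m$ and $\|h\|\le R$,*

$$\mathbb P_X\big(\|\nabla F_h(X)\|\le\theta,\ \|X-m\|>\varepsilon\big)\to0 .$$

*Proof.* For (i), take $m=f=0$. Then $\Phi=-\nabla F$, $d=q$, and $b\ge(1-\omega)/2\ge q/2$.

For (ii), let $\varepsilon'=\min(\varepsilon^2,\tau)/4$, and take $\theta'$ from Lemma 4.2 for $(\varepsilon',R+4)$. For each $(m',f')$ in a $\rho$-net, let $\Psi$ be the infimum of $(\mathbb E\|\Phi(y)\|^2)^{1/2}$ over laws supported on $\{d,b\ge\varepsilon'\}$ with $\operatorname{Sp}(\tanh y,m')\le4\rho^2$. When finite, $\Psi$ is $2\rho$-Lipschitz in $W$ and has median at least $\theta'$. By (2), for small $\rho$ we have $\Psi\ge\theta'/2$ throughout the net, whp.

Put $\theta=\theta'/4$. Suppose the event in (ii) has probability bounded below, and condition on it. With $f=h+\beta Wm$ and $y=\operatorname{artanh}X$, we have $\Phi(y)=-\nabla F_h(X)$ and $\|y\|\le C$.

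For $m_\alpha=(1-\alpha)m$,

$$\langle X-m_\alpha,\,y-\operatorname{artanh}m_\alpha\rangle\ge\|X-m_\alpha\|^2 .$$

Using diffuseness and then letting $\alpha\downarrow0$, we get $\langle\Delta,y\rangle\ge d-o_{\mathbb P}(1)$. Since $\langle\Delta,m\rangle$ and $\langle\Delta,f\rangle$ are $o_{\mathbb P}(1)$, it follows that $b\ge(1-\omega)/2-o_{\mathbb P}(1)\ge\tau/2-o_{\mathbb P}(1)$.

After we discard an event of vanishing probability, the law of $y$ is admissible at the nearest net point. There $\Psi\le\theta+C\rho<\theta'/2$, a contradiction. $\square$

## 5 A bottleneck from a weak sign field

We explore $W$ by finitely many adaptive queries, as in [1, 5]. We then apply Gaussian comparison to the unexplored part, as in [7].

**Lemma 5.1 (Finite exploration).** *Let $g_0,\dots,g_k,g$ be independent standard Gaussian vectors. Let $u_j$ be a fixed coordinatewise polynomial in $g_0,\dots,g_{j-1}$, and suppose these polynomials are orthonormal under the Gaussian law. Let $P$ project onto the span of $u_1,\dots,u_k$, and put*

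$$Tm=\sum_{j=1}^k\langle m,u_j\rangle g_j+\|P^\perp m\|\,g .$$

*One can couple $W$ with $g_0,\dots,g_k$ so that the following hold for bounded sets, functions $f$, and vectors that are determined by $g_0,\dots,g_k$.*

*(i) Over any such set, $\sup[\langle m,Wm\rangle+f(m)]\le\sup[2\langle m,Tm\rangle+f(m)]+o_{\mathbb P}(1)$.*

*(ii) For any such vector, $\langle m,Wm\rangle=2\langle m,Tm\rangle+o_{\mathbb P}(1)$.*

*Proof.* Let $e_j$ be the Gram–Schmidt vectors of the $u_j$, and let $P_j$ project onto the first $j$ of them. Given the past, $P_{j-1}^\perp WP_{j-1}^\perp$ is a GOE block. Hence

$$g_j=P_j^\perp We_j+P_jg'_j$$

is a fresh standard Gaussian vector if $g_j'$ is one. It is independent of $P_j^\perp WP_j^\perp$.

We have $\|e_j-u_j\|\to0$, $\|P_jg_j\|\to0$ and $\langle e_j,We_j\rangle\to0$. So, in operator norm,

$$W=\sum_j(u_j\otimes g_j+g_j\otimes u_j)+P^\perp GP^\perp+o_{\mathbb P}(1),$$

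with $G$ an independent GOE matrix. This gives (ii). Lemma 2.1 applied to $G$ gives (i). $\square$

Uniformly over bounded $m$, we have $\|Tm\|=\|m\|+o_{\mathbb P}(1)$ and $\langle Tm,g_j\rangle=\langle m,u_j\rangle+o_{\mathbb P}(1)$. Since $Tm$ is a bounded linear combination of finitely many Gaussian vectors, its empirical moments may be computed as Gaussian expectations. We omit $o_{\mathbb P}(1)$ terms in the rest of this section. Colons denote Wick products, so that ${:}z^3{:}=z^3-3\|z\|^2z$.

**Proposition 5.2 (Slow mixing with a sign field).** *There are absolute $c,C,\theta_0>0$ such that, for fixed $\theta>0$ with $C\tau^{11/6}\le\theta\le\theta_0$, whp some $h\in\{\pm\theta\}^n$ has $t_{\rm mix}(h)\ge\exp(c\theta^{18/11}n)$.*

*Proof.* **Step 1: the zero-field landscape.** Put $z=Tm$, $D=m-z$ and $J(x)=I(x)-x^2/2$. Replacing $\langle m,Wm\rangle$ by $2\langle m,z\rangle$ turns $F(m)-F(0)$ into

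$$\mathcal F(m)=-\frac{\tau^2q}2-\frac\beta2\|D\|^2-\operatorname{Av}J(m)+\frac{\beta^2q^2}4. \tag{8}$$

We have $J(x)\ge x^4/12+x^6/30$. Bound this convex polynomial below by its tangent at $z$, and use $\langle z,D\rangle=-\|D\|^2/2$. This gives

$$\mathcal F(m)\le-\Big(\frac\beta2-2q\Big)\|D\|^2-\frac{q^3}2-\langle\pi,D\rangle,\qquad \pi=\Big(\frac13+2q\Big){:}z^3{:}+\frac15{:}z^5{:}. \tag{9}$$

Here $\|\pi\|^2=\frac23q^3(1+O(q))$. Maximizing over $D$ shows that $F(m)\le F(0)-q^3/8$ whenever $q,\tau\le q_0$, for a small absolute $q_0$.

Since $I$ has infinite slope at $\pm1$, every local maximum of $F$ on the cube is a critical point. By Proposition 4.3(i), the maximum over $\{q\ge q_0\}$ is attained at $q=q_0$. Thus

$$F(m)\le F(0)-q_0^3/8\qquad\text{whenever }q(m)\ge q_0. \tag{10}$$

**Step 2: the field.** Let $A$ be a large absolute constant, and let $s$ be small depending on $A$. Set

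$$N=\lceil s^{-3}\rceil,\qquad\gamma=As^{3/2},\qquad L=(As)^{-2/3}.$$

The number $L$ need not be an integer. First query $u_j=g_{j-1}$ for $j\le N$, and put

$$v=N^{-1/2}\sum_{j=1}^Nu_j,\qquad v^+=Tv=N^{-1/2}\sum_{j=1}^Ng_j .$$

Then $\|v-v^+\|^2=2/N$. Next query $b_0={:}(v^+)^3{:}/\sqrt6$. Then query the successive responses $b_k=g_{N+k}$ for $1\le k\le L+1$, so that $Tb_k=b_{k+1}$. Note that $b_0$ is orthogonal to every $Tm$.

With $\phi(t)=t(1-t)_+^3$, define $c_k=\gamma L\phi((k+1)/L)$ for $k\ge-1$, and

$$m_0=-\sum_{k\ge0}c_kb_k,\qquad D_0=m_0-Tm_0,\qquad h_0=\beta\sum_{k\ge0}(c_{k+1}-2c_k+c_{k-1})b_k .$$

Then $c_0=\gamma(1-1/L)^3$, $\|m_0\|^2\le C\gamma^2L^3=Cs$, and $\|D_0\|^2\le C\gamma^2L=O_A(s^{7/3})$. Summation by parts gives $\langle h_0,m\rangle=\beta\langle D_0,D\rangle$ for every $m$.

Let $\kappa=\sqrt6\,c_0s$. Let $Z$ be $h_0-\kappa v$ with its $b_0$ term deleted. It is a Gaussian vector whose coordinate variance $\sigma(s)^2$ is continuous in $s$. As $s\downarrow0$,

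$$\sigma(s)^2\sim\beta^2\frac{\gamma^2}L\int_0^1\phi''(t)^2dt\asymp A^{8/3}s^{11/3}.$$

Choose $s$ so that $\sigma(s)=\theta\sqrt{2/\pi}$. Once $A$ is fixed, $s\asymp\theta^{6/11}$, and the hypothesis gives $\tau\le s$. The field is

$$h=\theta\operatorname{sgn}(Z).$$

By Gaussian regression, $h-Z$ is orthogonal to $g$ and to all the $g_j$. So $e=h-h_0+\kappa v$ is orthogonal to every $Tm$, and $\|e\|\le C\theta$. Writing $x=\langle m,v\rangle$, we obtain

$$\langle h,m\rangle=\beta\langle D_0,D\rangle+\langle e,D\rangle-\kappa x. \tag{11}$$

**Step 3: the barrier.** Put

$$\Gamma=F(0)+\frac\beta2\|D_0\|^2+\langle e,D_0\rangle,\qquad\mathcal P(x)=\frac{\sqrt6}3c_0(x^3-3sx).$$

Let $|x|\le3\sqrt s$ and $q\le q_0$. Add (9) and (11), write $D=D_0+D'$, and use $\|D\|^2\le2\|D_0\|^2+2\|D'\|^2$ in the term $2q\|D\|^2$. For small $q_0$, the terms containing $D'$ total at most

$$-\Big(\frac\beta2-4q\Big)\|D'\|^2+(\|\pi\|+\|e\|)\|D'\|\le\frac38q^3+C\theta^2 .$$

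Since $\langle z,v^+\rangle=x$, we also have $-\langle\pi,D_0\rangle=(\frac13+2q)\sqrt6\,c_0x^3$. Hence

$$F(0)+\mathcal F(m)+\langle h,m\rangle\le\Gamma+\mathcal P(x)-\frac{q^3}8+O_A(qs^{7/3})+C\theta^2\le\Gamma+\mathcal P(x)+O_A(s^{7/2}).$$

Apply Lemma 5.1(i), and use (10) for $q\ge q_0$. For small $s$,

$$\sup_{|\langle m,v\rangle-\sqrt s|\le s^2}F_h(m)\le\Gamma-\frac{2\sqrt6}3c_0s^{3/2}+s^3. \tag{12}$$

**Step 4: the wells.** Take $m=m_0+xv$ with $x\in\{-\sqrt s,2\sqrt s\}$. Then $q\le Cs$ and $\|D-D_0\|=O(s^2)$.

The vector $m+c_0b_0$ is Gaussian, and its covariance with $v^+$ is $x(1-1/N)$. Consequently

$$\operatorname{Av}m^4=3q^2-4\sqrt6\,c_0x^3+O_A(s^4),\qquad\operatorname{Av}m^6\le Cs^3 .$$

Clipping $m$ to the cube moves it by $O(s^{10})$, and $J(t)\le t^4/12+t^6$ on $[-1,1]$. By Lemma 5.1(ii), (8) and (11), both clipped vectors satisfy

$$F_h\ge\Gamma+\mathcal P(x)-Cs^3=\Gamma+\frac{2\sqrt6}3c_0s^{3/2}-Cs^3,$$

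with $C$ independent of $A$. For large $A$, this exceeds the bound (12) by at least $s^3$. Lemma 3.3 completes the proof. The auxiliary randomness plays no role in the conclusion, since the existence of $h$ is a property of $W$ alone. $\square$

Away from $\beta=1$ we only need a bounded field. For this we take the thresholding and pinning idea of [1] and evaluate it with the TAP functional.

**Proposition 5.3 (Bounded pinning).** *There are absolute $B,c>0$ such that, for $\beta\in[3/4,1]$, whp some $h$ with $\max_i|h_i|\le B$ has $t_{\rm mix}(h)\ge e^{cn}$.*

*Proof.* Make only the first $N$ queries above, with $N$ a large constant. Let $\mathcal S=\{i:|v_i^+|>1\}$, and let $\mathbf 1'$ be the indicator of its complement. For a standard normal $Z$,

$$p=\mathbb P(|Z|>1)<\tfrac13,\qquad\varsigma=\mathbb E[Z^2;|Z|>1]>\tfrac45 .$$

For $x$ in the cube and supported on $\mathcal S$, with $q=\|x\|^2$, define

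$$E(x)=F(\mathbf 1'+x)-F(\mathbf 1')-\beta\langle W\mathbf 1',x\rangle=\frac\beta2\langle x,Wx\rangle-\operatorname{Av}I(x)-\frac{\beta^2pq}2+\frac{\beta^2q^2}4 .$$

If $|\langle v,x\rangle|\le\varepsilon$, then $Tx$ has covariance at most $\varepsilon$ in absolute value with $v^+$. So $\|\mathbf 1_{\mathcal S}Tx\|\le\sqrt{pq}+\varepsilon$. Also $\operatorname{Av}I(x)\ge q/2+q^2/(12p)$. On this slab, Lemma 5.1(i) gives

$$E(x)\le-\frac{(1-\beta\sqrt p)^2}2q+\Big(\frac{\beta^2}4-\frac1{12p}\Big)q^2+\varepsilon\le\varepsilon .$$

Now let $x^\pm$ be $\pm\alpha v^+\mathbf 1_{\mathcal S}$, clipped to the cube. By Lemma 5.1(ii), as $\alpha\downarrow0$,

$$E(x^\pm)=\frac{\alpha^2\varsigma}2\big[2\beta\varsigma(1-1/N)-1-\beta^2p\big]+o(\alpha^2).$$

On $[3/4,1]$ we have $\frac85\beta-1-\frac13\beta^2\ge\frac1{80}$. So $N$, $\alpha$ and $\varepsilon$ can be fixed so that $x^\pm$ lie on opposite sides of the slab, with a gap bounded below by an absolute constant.

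Set $h=B$ off $\mathcal S$. On $\mathcal S$, let $h$ be $-\beta W\mathbf 1'$ clipped to $[-B,B]$. This clipping changes $F_h$ by $O(1/B)$, uniformly. If $m'$ is obtained from $m$ by setting the coordinates off $\mathcal S$ to $1$, the field term increases by at least $B\|m-m'\|^2/2$. By uniform continuity, $F_h(m)\le F_h(m')+o_B(1)$, where $o_B(1)\to0$ as $B\to\infty$. Hence the gap persists on the whole cube for a large absolute $B$. Apply Lemma 3.3 with $u=v\mathbf 1_{\mathcal S}$. $\square$

## 6 From the TAP landscape to the mixing time

Define the *depth* $\mathsf D(h)$ as the infimum of the $d\ge0$ with the following property: any two points $x,x'$ of the cube are joined by a path on which $F_h\ge\min(F_h(x),F_h(x'))-d$.

**Lemma 6.1 (Exchange inequality).** *Localize $\nu$, and let $\tilde\nu$ be any random law on $\{\pm1\}^n$ defined on the same probability space, with mean $\tilde m$. Then*

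$$\mathcal G_h(\mathbb E\tilde\nu)-\mathcal G_h(\nu)\ge\mathbb E\big[\mathcal G_h(\tilde\nu)-\mathcal G_h(\nu_t)+\langle Y_t,\tilde m-m_t\rangle\big].$$

*Proof.* Sample $\tilde\sigma$ from $\tilde\nu$. Let $p$ be the density of $Y_t$, and let $\varphi$ be that of $N(0,t\,\mathrm{Id})$. The difference $H(\mathbb E\tilde\nu)-\mathbb EH(\tilde\nu)$ is at least the mutual information between $\tilde\sigma$ and $Y_t$. By nonnegativity of relative entropy, this is at least

$$\mathbb E\log\frac{\varphi(Y_t-t\tilde\sigma)}{p(Y_t)}=n\,\mathbb E\langle Y_t,\tilde m\rangle+\text{const},$$

where the constant does not depend on $\tilde\nu$. Both inequalities are equalities for $\tilde\nu=\nu_t$. Subtract, and use that the energy is linear in the law. $\square$

Call a time $t$ *good* if $\operatorname{Sp}(\nu_t,m_t)\to0$ in probability. By (6), almost every time is good after passing to a subsequence.

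**Lemma 6.2 (Uniqueness of optimal states).** *Let $\beta<1$. If $\nu$ and $\nu'$ are optimal about the same $m$, then $W_2(\nu,\nu')\to0$, where $W_2$ refers to the normalized norm.*

*Proof.* Localize both laws with the same Brownian motion. Let $t$ be good for both, and let $X$ be any random point on this space that is diffuse about $m$.

The mixture $\mathbb E\nu^X$ is diffuse about $m$. So Proposition 3.1 and Lemma 6.1 give

$$\mathbb E[F(X)+\langle Y_t,X\rangle]\le\mathbb E[\mathcal G(\nu_t)+\langle Y_t,m_t\rangle]+o(1).$$

Taking $X=m_t$ shows that $\nu_t$ is optimal about $m_t$, in probability. Patching a general $X$ with $m_t$ then gives

$$F(X)+\langle Y_t,X\rangle\le F(m_t)+\langle Y_t,m_t\rangle+o_{\mathbb P}(1). \tag{13}$$

We next show that $m_t$ stays near $m$. Let $F^{(1)}$ be the functional at $\beta=1$. Concavity of entropy and Proposition 3.1 at $\beta=1$ give $\mathbb EF^{(1)}(X)\le F^{(1)}(m)+o(1)$. Patching with $m$ yields $F^{(1)}(X)\le F^{(1)}(m)+o_{\mathbb P}(1)$. Moreover,

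$$F-\beta F^{(1)}=\tau\big[S-\beta(1-q)^2/4\big].$$

Put $d=\|X-m\|^2$. Diffuseness gives $q(X)=q(m)+d+o_{\mathbb P}(1)$. Strong concavity of $S$, applied at $(1-\alpha)m$ with $\alpha\downarrow0$, gives $S(X)\le S(m)-d/2+o_{\mathbb P}(1)$. Therefore

$$F(X)\le F(m)-\tau^2d/2+o_{\mathbb P}(1).$$

Apply this with $X=m_t$, and apply (13) with $X=m$. We get

$$\|m_t-m\|\le2\tau^{-2}\|Y_t\|+o_{\mathbb P}(1)\le2\tau^{-2}(t+\sqrt t)+o_{\mathbb P}(1).$$

Take $\rho\le\tau/4$ and $\Pi$ from Lemma 2.2 with $\varepsilon=\tau^2/2$. For $t\le t_0(\beta)$, both $m_t$ and $m_t'$ lie within $\rho$ of $m$ with probability tending to one. Their difference $\Delta_t$ is diffuse about $0$, so $\|\Pi\Delta_t\|$ and $\langle m,\Delta_t\rangle$ are $o_{\mathbb P}(1)$. By (1), along the segment between $m_t$ and $m'_t$,

$$-\langle\Delta_t,\nabla^2F\,\Delta_t\rangle\ge(\tau^2/2-2\rho^2)\|\Delta_t\|^2-o_{\mathbb P}(1).$$

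Add the two versions of (13), with $X$ the midpoint. This gives $\|\Delta_t\|\le C_\beta\|Y_t-Y_t'\|+o_{\mathbb P}(1)$. Since $Y_t-Y'_t=\int_0^t\Delta_u\,du$, Fatou's lemma and Gronwall's inequality give $\mathbb E\|\Delta_t\|\to0$ for every good $t\le t_0$. At these times, $\nu_t$ and $\nu_t'$ are again optimal about a common point.

To finish, fix $\alpha>0$. Let $U_\alpha$ be the supremum of $\limsup[W_2^2(\nu,\nu')+\alpha q(m)]$ over all pairs as in the statement. For a given pair, pass to a subsequence that attains this limsup and along which $1-q(m)\to a$. Choose a good $t\in[t_0/2,t_0]$.

Convexity gives $W_2^2(\nu,\nu')\le\mathbb EW_2^2(\nu_t,\nu_t')$. Comparison with linear estimation gives $1-\mathbb Eq(m_t)\le a/(1+ta)+o(1)$. Selecting a suitable realization of $(\nu_t,\nu'_t)$, we find that the value of the original pair is at most

$$U_\alpha-\alpha\,\frac{ta^2}{1+ta}.$$

So pairs approaching the supremum have $a\to0$. The independent coupling gives $W_2^2\le2a+o(1)$. Hence $U_\alpha\le\alpha$. Let $\alpha\downarrow0$. $\square$

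Write $A^\rho$ for the Hamming neighborhood of $A$ of radius $\rho n$.

**Lemma 6.3 (Trapped states are optimal).** *Let $\beta<1$, $\rho>0$ and $\|h\|\le1$. Suppose that $\nu$ is supported on $A$, is diffuse about its mean $m$, and satisfies $\mathcal G_h(\nu)\ge w_h(A^\rho)-o(1)$. Then $\nu$ is optimal about $m$.*

*Proof.* Lemma 6.2 and a diagonal argument give $\varepsilon_0>0$ with the following property. If a law on $A$ is diffuse about $x$ and has $\mathcal G\ge F(x)-\varepsilon_0$, then $\nu^{x'}(A^\rho)\ge1/2$ for all $\|x'-x\|\le\varepsilon_0$ and all large $n$. By (5), $A^\rho$ then supports an optimal state about each such $x'$.

Localize $\nu$, and put $\delta_t=F(m_t)-\mathcal G(\nu_t)$. Call a good time *settled* if $\mathbb P(\delta_t>\varepsilon_0)\to0$.

A large fixed good time $T$ is settled. Indeed, comparison with the estimator $Y_T/T$ gives $\mathbb E_{\nu_T}\|\sigma-m_T\|^2\le1/T+o_{\mathbb P}(1)$. Also $\mathcal G(\nu_T)\ge\mathbb E_{\nu_T}F(\sigma)$, and $F$ is uniformly continuous.

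Let $t\le T$ be settled. Let $X$ maximize $F_{h+Y_t}$ on the $\varepsilon_0$-ball about $m_t$ in the cube. Apply Lemma 6.1 with an optimal state about $X$ supported on $A^\rho$, keeping $\nu_t$ on the exceptional event. The mixture is supported on $A^\rho$, so

$$\mathbb E\big[\delta_t+F_{h+Y_t}(X)-F_{h+Y_t}(m_t)\big]\le o(1).$$

Here $\delta_t\ge-o_{\mathbb P}(1)$ and the remaining difference is nonnegative. So both tend to zero in probability.

Let $X_t$ maximize $F_{h+Y_t}(x)-\|x-m_t\|^2$ on the same ball. Then $\|X_t-m_t\|=o_{\mathbb P}(1)$. With probability tending to one, $X_t$ is therefore interior to both the ball and the cube, and $\|\nabla F_{h+Y_t}(X_t)\|=o_{\mathbb P}(1)$.

Now let $t'\in[t-\xi,t]$ be good. Given the path up to $t'$, the point $X_t$ is diffuse about $m_{t'}$. Moreover, $\|Y_t-Y_{t'}\|\le\xi+\sqrt\xi+o_{\mathbb P}(1)$. Apply Proposition 4.3(ii) with the field $h+Y_{t'}$ and $R=T+\sqrt T+2$. If $\xi=\xi(\beta,T,\varepsilon)$ is small, it gives $\|m_t-m_{t'}\|\le\varepsilon+o_{\mathbb P}(1)$. By concavity,

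$$\mathcal G(\nu_{t'})\ge\mathbb E[\mathcal G(\nu_t)\mid Y_{t'}]=\mathbb E[F(m_t)\mid Y_{t'}]-o_{\mathbb P}(1).$$

For $\varepsilon$ small in terms of $\varepsilon_0$, this shows that $t'$ is settled.

Time $0$ is good, and we reach it in finitely many steps. As at every settled time, $\delta_0\to0$. $\square$

**Proposition 6.4 (Mixing time and depth).** *For fixed $\beta\in[3/4,1]$, whp every $h$ with $\|h\|\le1$ satisfies*

$$n^{-1}\log t_{\rm mix}(h)\le2\mathsf D(h)+o(1).$$

*Proof.* The heat-bath kernel is positive semidefinite, and $\min_\sigma\mu_{W,h}(\sigma)\ge e^{-Cn}$. Cheeger's inequality gives $t_{\rm mix}\le Cn/\Phi_*^2$ [14]. It suffices to prove $\Phi_*\ge e^{-n(\mathsf D(h)+o(1))}$.

All local fields are $O(\sqrt n)$, so transition probabilities between neighbors are $e^{-O(\sqrt n)}$. Hence changing $\beta$ by $\alpha$ changes $n^{-1}\log\Phi_*$ and $\mathsf D(h)$ by $O(\alpha)+o(1)$. We may therefore assume $\beta<1$.

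Suppose the stationary flow across some cut $(A,A^c)$ is at most $e^{-n(\mathsf D(h)+3\varepsilon)}$ times the smaller of the two masses. Let $\partial A$ be the inner vertex boundary, and put $\mathcal B=(\partial A)^\rho$. Flipping $\rho n$ spins changes the energy by $O(n\sqrt\rho)$. So for small fixed $\rho$,

$$w_h(\mathcal B)\le\min(w_h(A),w_h(A^c))-\mathsf D(h)-2\varepsilon .$$

The sets $A_1=A\setminus\mathcal B$ and $A_2=A^c\setminus\mathcal B$ are more than $\rho n$ apart, and $A_j^\rho\subseteq A_j\cup\mathcal B$. By Lemmas 3.2 and 6.3, $A_j$ supports an optimal state about a point $x_j$ with $F_h(x_j)\ge w_h(A_j)-o(1)$. Join $x_1$ to $x_2$ by a path on which $F_h\ge w_h(\mathcal B)+\varepsilon$.

For $x$ on this path, (5) forces $\nu^x(\mathcal B)\to0$. By (5) and Lemma 6.2, $\nu^x$ cannot give nonvanishing mass to both $A_1$ and $A_2$. So it concentrates on one of them, uniformly along the path. By Lemma 6.2, this set is $A_1$ at $x_1$ and $A_2$ at $x_2$.

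There are therefore two points at distance $o(1)$ whose states concentrate on different sets. These two states are optimal about a common point, which contradicts Lemma 6.2. $\square$

## 7 Curvature at approximate critical points

**Proposition 7.1 (Curvature estimate).** *For every $\varepsilon>0$ there are $\eta,s_0>0$ with the following property. For fixed $0<s\le s_0$ and $0\le\tau\le s$, whp every $m\in(-1,1)^n$ with*

$$q(m)\le s,\qquad\|\nabla F(m)\|\le\eta s^{11/6}$$

*satisfies $-\nabla^2F(m)\succeq\tau^2+q(m)^2/8-\varepsilon s^2$.*

*Proof.* Put $\delta=\eta^{1/4}$ and $\lambda=\eta s^{4/3}$. In this proof, $o(1)$ refers to $n\to\infty$ followed by $s\downarrow0$, with $\eta$ fixed. It is uniform in all vectors. Constants without a subscript are absolute.

We regard vectors as random variables on $\{1,\dots,n\}$, and we enlarge this probability space to realize couplings. The symbols $\langle\cdot,\cdot\rangle$ and $\operatorname{Av}$ extend accordingly.

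Let $\chi=\operatorname{artanh}m-m-qm$. By (1),

$$\beta Km+\chi=e,\qquad\|e\|\le2\lambda\sqrt s. \tag{14}$$

For unit $v$, (1) also gives $-\langle v,\nabla^2F\,v\rangle\ge\tau^2+\mathcal Q-o(s^2)$, where

$$\mathcal Q=\beta\langle v,Kv\rangle+\big[\operatorname{Av}(m^2v^2)-q-2\langle m,v\rangle^2\big]+\operatorname{Av}(m^4v^2).$$

We may assume $\mathcal Q\le s^2$. Then $\langle v,Kv\rangle\le Cs$.

**Step 1: Gaussian decomposition.** Lemma 2.3(i) gives a Gaussian $Z$ of variance $q$ with $\|m-Z\|^2\le\langle m,Km\rangle+s^{10}$. By convexity,

$$\langle m,\chi\rangle\ge\operatorname{Av}m^4/3-q^2\ge-Cs^{3/2}\|m-Z\| .$$

Testing (14) against $m$ yields

$$\langle m,Km\rangle+\|m-Z\|^2\le Cs^{7/3}. \tag{15}$$

Let $K_\lambda=\beta(K+\lambda)$, and split $m=a+b$ with

$$a=K_\lambda^{-1}(e+\beta\lambda m),\qquad b=-K_\lambda^{-1}\chi .$$

Put $e_b^2=s^{-3}\langle b,K_\lambda b\rangle$ and $e_v^2=s^{-2}\langle v,Kv\rangle$. Then

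$$\|(K+\lambda)a\|\le4\lambda\sqrt s,\qquad\|\chi\|\le3s^{3/2}e_b,\qquad\|b\|\le\min(5\sqrt s,\ C_\eta s^{5/6}e_b). \tag{16}$$

Let $P$ project onto $\{K\le\eta\}$. Apply Lemma 2.3(ii) to $a$, $Pb$ and $Pv$, divided respectively by $4\eta^{3/4}s^{3/2}$, $2\delta s^{3/2}(1+e_b)$ and $\delta s(1+e_v)$. We obtain jointly Gaussian $z_a,z_b,V$, with the Gram matrix of $(a,Pb,Pv)$, such that

$$\|a-z_a\|\le C\delta s^{3/2},\quad\|Pb-z_b\|\le C\delta s^{3/2}(1+e_b),\quad\|Pv-V\|\le C\delta s(1+e_v).$$

Define $U=(z_a+z_b)/\sqrt s$, $x=s^{-3/2}P^\perp b$ and $x'=s^{-1}P^\perp v$. Then $\|U\|\le C$, $\|x\|\le C_\eta e_b$, $\|x'\|\le C_\eta e_v$, and

$$\begin{aligned}m&=\sqrt s\,U+s^{3/2}\xi,&\quad\|\xi-x\|&\le C\delta(1+e_b),\\ v&=V+s\xi',&\|\xi'-x'\|&\le C\delta(1+e_v).\end{aligned} \tag{17}$$

**Step 2: an energy bound.** Put $w={:}U^3{:}/3$ and $\ell=s^{2/5}$. Define

$$\mathcal B=\{|m|>2\ell\}\cup\{\sqrt s\,|U|>\ell\}.$$

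By (15), $\mathcal B$ has probability at most $Cs^{23/15}$. For a polynomial $Y$ of degree at most three in the Gaussian variables, Hölder's inequality with $\frac12=\frac1{20}+\frac9{20}$ gives $\|Y\mathbf 1_{\mathcal B}\|\le Cs^{0.69}\|Y\|$.

The function $t\mapsto\operatorname{artanh}t-t-qt$ is $O(\ell^2)$-Lipschitz on $[-2\ell,2\ell]$. Also $|q-s\|U\|^2|\le Cs^2\|\xi\|$. Therefore, in $L^2$,

$$s^{-3/2}\chi=w+s^{-3/2}\chi\mathbf 1_{\mathcal B}+O_\eta\big(s^{0.69}(1+e_b)\big). \tag{18}$$

We have $s^3e_b^2=-\langle b,\chi\rangle$ and $b=s^{3/2}\xi+z_b-(a-z_a)$. We treat the three terms in turn.

- On $\mathcal B\cap\{\sqrt s|U|\le\ell\}$, both $\xi$ and $\chi$ have the sign of $m$. The rest of $\mathcal B$ is negligible to all powers of $s$. So (18) gives $-s^{-3/2}\langle\xi,\chi\rangle\le-\langle\xi,w\rangle+o(1)(1+e_b)^2$.
- Since $\langle z_b,w\rangle=0$, (16) and (18) give $s^{-3}|\langle z_b,\chi\rangle|\le C_\eta s^{0.69-2/3}(1+e_b)^2$.
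- By (16), $s^{-3}|\langle a-z_a,\chi\rangle|\le C\delta e_b$.

Hence

$$e_b^2\le-\langle x,w\rangle+C\delta(1+e_b)+o(1)(1+e_b)^2. \tag{19}$$

In particular $e_b\le C_\eta$. Since also $e_v\le Cs^{-1/2}$, the pair $(U,V)$ is within $o(1)$ of $(m/\sqrt s,v)$.

**Step 3: a sharp test inequality.** Let $\mathcal Y$ consist of the combinations of cubic Wick monomials in $(U,V)$ with coefficients bounded by an absolute constant. We claim that for $y\in\mathcal Y$ and $u\in\mathbb R^n$ with $\|u\|\le C_\eta$,

$$2\langle u,y\rangle-\|y\|^2\le\langle u,Ku\rangle+o(1). \tag{20}$$

Apply Lemma 2.3(i) to $(m/\sqrt s,\,v,\,s^{1/4}u)$. The first two vectors have $K$-energy $O(s)$. So there are jointly Gaussian $U',V',Z'$ with $(U',V')$ within $o(1)$ of $(m/\sqrt s,v)$, and with

$$\|u-Z'\|^2\le\langle u,Ku\rangle+O(\sqrt s).$$

The corresponding Wick polynomial in $(U',V')$ is within $o(1)$ of $y$ and is orthogonal to $Z'$. This proves (20).

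We have $\beta\langle x,Kx\rangle\le e_b^2$. Using (20) with $(u,y)=(x,-w)$ in (19) gives $e_b\le C$, and then

$$\langle x,Kx\rangle\le-\langle x,w\rangle+C\delta+o(1). \tag{21}$$

Each $y\in\mathcal Y$ is within $o(1)$ of a vector $\bar y\in\mathbb R^n$, because $(U,V)$ is within $o(1)$ of a pair of vectors. Test $K_\lambda b=-\chi$ against $\bar y$. We have $\|KPb\|\le C\sqrt\eta\,s^{3/2}$ and $\lambda\|b\|=o(s^{3/2})$. So (18) gives

$$\langle Kx,\bar y\rangle=-\langle w,y\rangle+O(\delta)+o(1). \tag{22}$$

Now apply (20) to $u=x-\bar y$ and another $y'\in\mathcal Y$. By (21), (22) and $\|K\|_{\rm op}\le4+o(1)$,

$$\langle x,2y'+w\rangle\le\|y'\|^2+2\langle y,y'+w\rangle+4\|y\|^2+C\delta+o(1).$$

Put $\psi={:}UV^2{:}$ and $\psi'={:}U^2V{:}$. The choice $y'=-t\psi-w/2$, $y=-(y'+w)/4$ gives

$$-2t\langle x,\psi\rangle\le\tfrac34t^2\|\psi\|^2+\tfrac54t\langle\psi,w\rangle+\tfrac3{16}\|w\|^2+C\delta+o(1).$$

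Let $p=q/s$ and $k=\langle U,V\rangle$. Up to $o(1)$, Wick's formula gives

$$\|\psi\|^2=2p+4k^2,\qquad\langle\psi,w\rangle=2pk^2,\qquad\|w\|^2=\tfrac23p^3,$$

$$\|\psi'\|^2=2p^2+4pk^2,\qquad\operatorname{Av}(U^4V^2)=3p^2+12pk^2 .$$

Taking $t=p/4+\sqrt\delta$, we conclude that

$$2\langle x,\psi\rangle\ge-\tfrac78p^2-\tfrac{13}4pk^2-C\sqrt\delta-o(1). \tag{23}$$

**Step 4: the Hessian.** Let $Y$ be $\sqrt s\,UV$ clipped to $[-\ell,\ell]$. The clipping error is negligible to all powers of $s$. Use $(mv)^2\ge2mvY-Y^2$ and expand with (17). The term containing both $\xi$ and $\xi'$ is $O(\ell s^{5/2}\|\xi\|\|\xi'\|)$.

Expand $\|m\|^2\|v\|^2+2\langle m,v\rangle^2$ in the same way and subtract. The purely Gaussian terms cancel, and the linear terms combine into Wick products. The bracket in $\mathcal Q$ is therefore at least

$$s^2\big[2\langle\xi,\psi\rangle+2\langle\xi',\psi'\rangle-o(1)(1+e_v)^2\big].$$

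By truncation, $\operatorname{Av}(m^4v^2)\ge s^2(\operatorname{Av}(U^4V^2)-o(1))$. Thus

$$\frac{\mathcal Q}{s^2}\ge\beta e_v^2+2\langle x',\psi'\rangle+2\langle x,\psi\rangle+3p^2+12pk^2-C\delta(1+e_v)-o(1)(1+e_v)^2 .$$

Using (20) with $(u,y)=(x',-2\psi')$, together with (23) and $\mathcal Q\le s^2$, gives $e_v\le C$. Using (20) again with $y=-\psi'$ gives $e_v^2+2\langle x',\psi'\rangle\ge-\|\psi'\|^2-o(1)$. Finally,

$$\frac{\mathcal Q}{s^2}\ge\Big(3-2-\frac78\Big)p^2+\Big(12-4-\frac{13}4\Big)pk^2-C\sqrt\delta-o(1)\ge\frac{p^2}8-C\sqrt\delta-o(1).$$

Choose $\eta$ small, and then $s_0$ small. $\square$

## 8 Depth in a weak field and proof of the main theorem

**Proposition 8.1 (Depth bound).** *There are absolute $c,C,\theta_0>0$ such that, for fixed $\beta\in[3/4,1]$ and $0<\theta\le\theta_0$, whp every $h$ with $\|h\|\le\theta$ has $\mathsf D(h)\le C\theta^{18/11}$. If $\theta\le c\tau^{11/6}$, then whp every such $h$ has $\mathsf D(h)=0$.*

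*Proof.* Take $\eta$ and $s_0$ from Proposition 7.1 with $\varepsilon=1/160$. Define $s_\theta$ by $2\theta=\eta s_\theta^{11/6}$, and put $\kappa=s_\theta^2$. For small $\theta_0$ we have $s_\theta\le s_0/2$ and $2\kappa\le\theta$. By Proposition 4.3(i), we may also assume that $\|\nabla F(m)\|\le2\theta$ forces $q(m)\le s_0^2/100$.

We claim that at every such $m$,

$$\kappa-\nabla^2F(m)\succeq\tfrac1{10}(\kappa+\tau^2+q^2). \tag{24}$$

If $\tau\le s_0/2$, apply Proposition 7.1 with the smallest dyadic $s\ge\max(s_\theta,\tau,q)$. Only finitely many values of $s$ occur. If $\tau>s_0/2$, use the bound $-\nabla^2F\succeq\tau^2-3q-o(1)$, which follows from (1).

Put $\tilde F_f=F_f-\kappa q/2$, for $\|f\|\le\theta+\kappa$. Its critical points have $\|\nabla F\|\le2\theta$. By (24), they are all nondegenerate local maxima.

The gradient ascent flows of $F_f$ and $\tilde F_f$ stay in compact subsets of the open cube, and they converge because the functions are analytic. The basins of $\tilde F_f$ thus partition the open cube into open sets. So $\tilde F_f$ has exactly one critical point $\tilde m(f)$. (Deducing uniqueness from stability at all approximate TAP solutions also appears in [16], as described in [9].) By the implicit function theorem,

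$$\|D\tilde m(f)\|_{\rm op}\le\frac{10}{\kappa+\tau^2+\|\tilde m(f)\|^4}. \tag{25}$$

If $F_h$ has only one critical point, gradient ascent shows that $\mathsf D(h)=0$. Otherwise, let $m\ne m'$ be any two critical points. The path

$$x_t=\tilde m\big(h+\kappa((1-t)m+tm')\big),\qquad0\le t\le1,$$

joins $m$ to $m'$. Its speed is at least $\|m-m'\|$ at some time $t$. At that time, (25) gives

$$\tau^2+\|x_t\|^4\le9\kappa .$$

This is impossible when $\tau>3s_\theta$, which proves the second assertion.

For the first assertion, put $R=\max(\|m\|,\|m'\|)$. By (25), $|\frac d{dt}\|x_t\|^5|\le100\kappa R$. Hence $R^5\le(9\kappa)^{5/4}+100\kappa R$, and so $R^4\le200\kappa$. Thus every critical point of $F_h$ has $q\le15s_\theta$.

From any point of the open cube, ascend $F_h$ to a critical point $m$. Then ascend $\tilde F_h$ to $\tilde m(h)$. Along the second path,

$$F_h\ge\tilde F_h\ge\tilde F_h(m)\ge F_h(m)-8s_\theta^3 .$$

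Therefore $\mathsf D(h)\le8s_\theta^3\le C\theta^{18/11}$. $\square$

*Proof of Theorem 1.1.* Propositions 6.4 and 8.1 give (b) and the upper bound in (c). Proposition 5.2 gives the lower bound in (c).

For (a), let $C$ and $\theta_0$ be the constants of Proposition 5.2. If $C\tau^{11/6}\le\theta_0$, apply that proposition with $\theta=C\tau^{11/6}$. Otherwise $\tau$ is bounded below by an absolute constant, and Proposition 5.3 gives (a) after adjusting $c$ and $C$. $\square$

## 9 Interpretation of the exponents

The exponent $11/6$ reflects the square-root edge of the semicircle law. A spectral window of width $\lambda$ contains about $\lambda^{3/2}n$ modes. Informally, a magnetization of squared norm $s$ in this window has the two scales

$$\text{non-Gaussian component: }\sqrt s\,\lambda^{3/4},\qquad\text{field needed to sustain it: }\sqrt s\,\lambda .$$

The first scale competes with the TAP curvature once it reaches $s^{3/2}$. This happens at $\lambda=s^{4/3}$, where the field has size $s^{11/6}$ and the barrier has height $s^3$. Sections 5 and 7 prove the two directions of this balance.

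Pinning is therefore not essential to the obstruction found in [1]. Near $\beta=1$, choosing the signs of a weak field is enough. Below the critical strength, we prove subexponential mixing only. We do not prove polynomial mixing there, and we do not identify the leading constant in the critical strength.
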